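# A sharp smoothness barrier for probabilistic ODE filters with stationary priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Gaussian priors turn the probabilistic filtering ODE solver into a convergent method, and how accurate one mesh-independent prior can be. We treat the steady-state filter with constant step size $h$ and noise-free observations. The prior on the solution derivative is stationary, with a positive, Lipschitz, decreasing, eventually convex spectral density of at least quadratic decay. It need not be Markov.

Each such prior has an explicit effective order $q(h)$. The filter converges if $\limsup q(h)/\log(1/h)<1$. If this limit exceeds $1$, it diverges on $y'=\lambda y$ for every $\lambda\neq0$. The squared-exponential prior is in the second class.

For every convergent prior of this kind and every non-constant solution, the error in the solution and its scaled derivative is at least $\exp(-(\frac12+o(1))\log^2(1/h))$. An infinite cascade of Ornstein–Uhlenbeck processes attains this bound on analytic problems, after a fixed change of the time variable. The same solver has root-mean-square error $O(h^p)$ on $C^p$ problems for every $p$, with one evaluation per step and no order selection.

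**Keywords:** Initial value problems · Multistep methods · Order barriers · Filtering · Gaussian processes · Probabilistic numerics

## 1 Introduction

Schober, Särkkä and Hennig [14] solve initial value problems (IVPs) by conditioning a Gaussian prior on evaluations of the vector field. They require the prior to be *globally defined*, that is, independent of the mesh. For the once and twice integrated Wiener process, they identify the posterior mean with a classical method, in the second case at the steady state of the filter. They leave open whether smoother priors remain stable. They also name the fixed order of the solver as a limitation, since it is unclear how models of different order could be joined into one prior.

Later analysis has concentrated on finite smoothness. Kersting et al. [9] proved local rates for all integrated Wiener priors and a global rate for the once integrated one. Tronarp et al. [16] proved polynomial rates for the maximum a posteriori estimate under Gauss–Markov priors. Chkrebtii et al. [4] admit squared-exponential kernels, but use observation noise and a length scale tied to the mesh. Implementations typically use integrated Wiener priors of fixed order [2,3]. We know of no earlier criterion that decides whether a fixed, infinitely smooth prior gives a convergent filter.

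This paper gives such a criterion for the steady-state, noise-free filter on a uniform mesh, for the stationary priors of Definition 1. One number $q(h)$ plays two roles. Up to an additive $1$, it is the order at which the error decreases near step size $h$. At the same time, the filter amplifies oscillatory data by the factor $e^{q(h)}$. Stability therefore allows the order to grow like $\log(1/h)$ and no faster (Theorems 1 and 2). Integrating this restriction over $h$ gives a barrier for the error, and an explicit prior attains it (Theorem 3). The results are analogues, for priors, of Dahlquist's convergence theorem and first barrier [5].

Conflicts between accuracy and stability are known for time stepping [7], kernel interpolation [11,13] and approximation from equispaced samples [12]. Our tools are also classical: Szegő's prediction theory [15], the transfer-function analysis of convolution quadrature [10], and the branch-cut integral familiar from the Adams and Gregory coefficients. The new ingredient is a representation of the filter's transfer function whose remainder is controlled uniformly in $q(h)$ (Proposition 1).

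### 1.1 Problem description

We consider
$$y'(t)=f(t,y(t)),\qquad y(0)=\eta\in\mathbb R^d,\qquad t\in[0,T],\tag{1}$$
where $f$ is continuous, and Lipschitz in $y$ with constant $L$. The knots are $t_n=nh$, and $N=\lfloor T/h\rfloor$. We write
$$\Lambda=\log(1/h),\qquad \Omega=\pi/h,\qquad \|x\|_h^2=h\sum_{n=0}^N|x_n|^2 .$$

All estimates are for sufficiently small $h$. Positive constants $c,C$ may depend on the prior and the IVP, but not on $h$. The notation $A\asymp B$ means $cB\le A\le CB$.

## 2 From stationary priors to numerical algorithms

### 2.1 Spectral models for the solution derivative

Each component of $y$ is modelled by an independent process $Y$. Its derivative $X=Y'$ is centred, stationary and Gaussian, with
$$\operatorname{cov}(X_t,X_0)=\int_{\mathbb R}e^{i\omega t}\rho(\omega)\,d\omega .$$
The spectral density $\rho$ does not depend on $h$. We say that $\rho$ *decays at order* $p\ge1$ if
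$$\rho(\omega')\le C(\omega/\omega')^{2p}\rho(\omega)\qquad\text{for all }\omega'\ge\omega\ge1 .$$

**Definition 1.** A density $\rho$ is *admissible* if it is even, positive, Lipschitz, non-increasing on $[0,\infty)$, convex on some half-line $[\omega_0,\infty)$, and decays at order $1$.

The last condition makes $Y$ at least as smooth as the once integrated Wiener process. There is no upper limit on smoothness.

Put $v=-\frac12\log\rho$. The *rate function* and the *effective order* of the prior are
$$\varepsilon(h)=\exp\Big(-\frac1\Omega\int_0^\Omega v(\omega)\,d\omega\Big),\qquad q(h)=\frac1\Omega\int_0^\Omega\omega v'(\omega)\,d\omega\ \ge0 .$$
Integration by parts and differentiation give
$$e^{q(h)}=\frac{\varepsilon(h)}{\sqrt{\rho(\Omega)}},\qquad \frac{d\log\varepsilon(h)}{d\log h}=q(h).\tag{2}$$
Stability will be governed by
$$\delta(h)=h\,e^{q(h)}\log(1/h).$$
We usually omit the argument $h$.

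### 2.2 The filter and its steady state

We use the observation model of [14]. Let $y_n^-$ and $\dot y_n^-$ be the posterior means of $Y_{t_n}$ and $X_{t_n}$ given the earlier observations. The solver evaluates $z_n=f(t_n,y_n^-)$ and conditions on $X_{t_n}=z_n$. The updated mean of $Y_{t_n}$ is $y_n$, and $r_n=z_n-\dot y_n^-$ is the residual.

To reach the steady state, set $f=0$ for $t<0$, start the filter at $t_{-m}$ with $Y_{t_{-m}}=\eta$, and let $m\to\infty$. The additional observations are zero. They cost no evaluations and leave the mean unchanged. Define
$$I_m=X_0-\mathbb E[X_0\mid X_{-h},\dots,X_{-mh}]=\sum_{j=0}^m\phi_{m,j}X_{-jh},$$
$$K_{m,l}=\operatorname{cov}\Big(\int_{-mh}^{lh}X_t\,dt,\ I_m\Big)\Big/\operatorname{var}I_m,\qquad l\ge0 .$$
By stationarity, the residual at $t_n$ is $\sum_j\phi_{m+n,j}z_{n-j}$. Conditioning on it adds $K_{m+n,l}\,r_n$ to the mean of $Y_{t_{n+l}}$.

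Appendix A shows that the limits $\phi_j=\lim_m\phi_{m,j}$ and $K_l=\lim_mK_{m,l}$ exist. The method analysed in this paper is the limiting recursion
$$y_n^-=\eta+\sum_{j=0}^{n-1}K_{n-j}r_j,\quad z_n=f(t_n,y_n^-),\quad r_n=\sum_{j=0}^n\phi_{n-j}z_j,\quad y_n=y_n^-+K_0r_n .\tag{3}$$
Introduce the generating functions
$$\Phi(\zeta)=\sum_{j\ge0}\phi_j\zeta^j,\qquad W(\zeta)=\Phi(\zeta)\sum_{l\ge1}K_l\zeta^l=\sum_{j\ge1}w_j\zeta^j .$$
Then $y^-=\eta+w*z$. Thus (3) is an explicit linear multistep method with unbounded memory.

We measure the error in the first two entries of the Nordsieck vector:
$$e_n=|y_n^--y(t_n)|+|y_n-y(t_n)|+h|\dot y_n^--y'(t_n)|,\qquad E(h)=\|e\|_h .$$
A prior is *convergent* if $E(h)\to0$ for every problem (1).

### 2.3 Examples

Let $0<\nu_1<\nu_2<\cdots$ satisfy $\nu_{j+1}/\nu_j\ge\beta>1$. The *Ornstein–Uhlenbeck cascade* with these rates has density
$$\rho(\omega)=\prod_{j\ge1}\big(1+\omega^2/\nu_j^2\big)^{-1}.\tag{4}$$
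Its finite truncations are continuous autoregressive processes, which belong to the model class of [14]. Put
$$n(\omega)=\omega v'(\omega)=\sum_j\frac{\omega^2}{\omega^2+\nu_j^2}=\#\{j:\nu_j\le\omega\}+O(1).$$
This function increases to infinity, so $\rho$ decays at every order. Since $\omega n'\le2n$, we have $\omega^2\rho''/\rho\ge4n^2-2n$, so $\rho$ is eventually convex. Its derivative $-2n\rho/\omega$ is bounded. Hence $\rho$ is admissible.

Averaging the inequality $0\le n(\Omega)-n(\omega)\le\log(\Omega/\omega)/\log\beta+O(1)$ over $[0,\Omega]$ gives
$$q(h)=\#\{j:\nu_j\le\pi/h\}+O(1).\tag{5}$$
Each factor of (4) thus contributes one order as soon as the mesh resolves it.

Table 1 applies the theorems below to several admissible priors.

**Table 1.** Behaviour of the filter (3). Rates refer to non-constant solutions as in Theorem 1(c).

| Prior on $y'$ | $\rho(\omega)$ | $q(h)$ | Behaviour |
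|---|---|---|---|
| Matérn | $(1+\omega^2)^{-p}$, real $p\ge1$ | $p+o(1)$ | $E\asymp h^{p+1}$ |
| Log-normal tail | $e^{-\alpha\log^2(e+\lvert\omega\rvert)}$ | $\alpha\Lambda+O(1)$ | converges for $0<\alpha<1$, diverges for $\alpha>1$ |
| Cascade | (4), $\nu_j=\beta^j$ | $\Lambda/\log\beta+O(1)$ | converges for $\beta>e$, diverges for $1<\beta<e$ |
| Cascade | (4), $\nu_j=j^2e^j$ | $\Lambda-2\log\Lambda+O(1)$ | $E=e^{-(1/2+o(1))\Lambda^2}$ |
| Cauchy kernel | $e^{-\lvert\omega\rvert}$ | $\pi/(4h)$ | diverges |
| Squared exponential | $e^{-\omega^2/2}$ | $\pi^2/(6h^2)$ | diverges |

## 3 Classical analysis of the steady-state filter

From now on, $\rho$ is admissible.

### 3.1 On the transfer function of the filter

For $|\theta|\le\pi$, put $\xi=e^{-i\theta}$ and
$$\rho_k(\theta)=h^{-1}\rho\big((\theta+2\pi k)/h\big),\qquad a=\sum_{k\ne0}\rho_k,\qquad G=\rho_0+a .$$
Then $G$ is the spectral density of the sequence $(X_{t_n})$. Let $\bar G=\exp(\frac1{2\pi}\int\log G\,d\theta)$ be its geometric mean. As recalled in Appendix A, $\Phi$ is continuous and zero-free on the closed unit disc, and
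$$\Phi(0)=1,\qquad |\Phi(\xi)|^2=\bar G/G(\theta).\tag{6}$$

Let $U$ be the harmonic function in the disc with boundary values $v(\theta/h)+\log\varepsilon$, and put
$$J=\int_0^\Omega\sin(h\omega)\,v'(\omega)\,d\omega\in[0,\pi q].$$

**Lemma 1.**

(i) We have $\bar G\asymp\varepsilon^2/h$, $\ \max a\le C\bar Ge^{-2q}$, and $|\Phi|\asymp e^U$ on the closed disc.

(ii) If $\rho$ decays at order $p$, then $|\Phi(\zeta)|\le Ce^q|1+h-\zeta|^p$ for $|\zeta|\le1$.

(iii) We have $\phi_1=-2J/\pi+O(1)$. For $0\le x<1$ and real $\alpha$,
$$U(x)\le0,\qquad U(-x)\ge\frac{xJ}4,\qquad |U(xe^{i\alpha})|\le\frac{xJ}{1-x},$$
$$|U(-xe^{i\alpha})-U(-x)|\le\frac{|\alpha|\,xJ}{(1-x)^2}.$$

*Proof.* (i) In increasing order, the numbers $|\theta+2\pi k|$ with $k\ne0$ are at least $\pi,2\pi,3\pi,\dots$. Decay at order $1$ therefore gives $a\le Ch^{-1}\rho(\Omega)\le C\rho_0$. Hence $G\asymp\rho_0$ and $\bar G\asymp\varepsilon^2/h$. The bound on $a$ follows from (2). By (6), the harmonic function $\log|\Phi|-U$ is bounded by a constant on the circle, and hence in the disc.

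(ii) On the circle, (2) and (i) give
$$|\Phi(\xi)|\le Ce^q\sqrt{\rho(\Omega)/\rho(\theta/h)}\le Ce^q(h+|\theta|)^p\le Ce^q|1+h-\xi|^p .$$
Apply the maximum principle to $\Phi(\zeta)(1+h-\zeta)^{-p}$.

(iii) Write $v(\theta/h)=v(0)+\int_0^\Omega\mathbf 1\{h\omega<|\theta|\}\,v'(\omega)\,d\omega$. Since $U(0)=0$, the Fourier series of the indicator yields
$$U(\zeta)=-\frac2\pi\sum_{j\ge1}\operatorname{Re}(\zeta^j)\int_0^\Omega\frac{\sin(jh\omega)}j\,v'(\omega)\,d\omega .$$
Comparing first Fourier coefficients of $\log|\Phi|$ and $U$ gives the formula for $\phi_1$. Each integral is at most $J$ in modulus, which proves the last two inequalities. For $-1<x<1$, summing the series gives
$$U(-x)=\frac2\pi\int_0^\Omega\arctan\Big(\frac{x\sin h\omega}{1+x\cos h\omega}\Big)v'(\omega)\,d\omega .\tag{7}$$
The first two inequalities follow, using $\arctan u\ge\pi u/4$ on $[0,1]$. ∎

The dominant part of $W$ is described by a positive measure on $(0,1)$ and its Stieltjes transform:
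$$d\mu(u)=\frac{du}{u\,\Phi(-u)\,(\pi^2+\log^2u)},\qquad S(\zeta)=\int_0^1\frac{\zeta}{u+\zeta}\,d\mu(u).$$
By Lemma 1, $\Phi(-u)\ge c$ on $(0,1)$, and $\Phi(-u)\le C$ for $u\le1/(2+J)$. Therefore
$$\mu[0,1]\le C,\qquad \mu\Big[0,\frac1{2+J}\Big]\ge\frac c{\log(2+J)} .\tag{8}$$

For $\zeta=-xe^{i\alpha}$ with $0<x\le1$ and $0<|\alpha|\le\pi$, we have
$$\tfrac12\sin(|\alpha|/2)\,\mu[0,x]\le|S(\zeta)|\le C\log(2\pi/|\alpha|).\tag{9}$$
For the lower bound, note that the values $\zeta/(u+\zeta)$ lie in a sector of opening $\pi-|\alpha|$ and have modulus at least $\frac12$ when $u\le x$. Now project onto the bisector of the sector. For the upper bound, use $|u+\zeta|\ge c(|u-x|+x|\alpha|)$ and $d\mu\le C\,du/x$ on $[x/2,2x]$. Elsewhere the integrand has modulus at most $2$.

**Proposition 1.** In the unit disc slit along $(-1,0]$,
$$W(\zeta)=-\frac h{\log\zeta}+h\Phi(\zeta)\big(V(\zeta)-S(\zeta)\big),\tag{10}$$
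where $V$ is holomorphic in the whole disc. For all $|\zeta|\le e^{-h}$,
$$|V(\zeta)|\le Ce^{-q}\big(1+\Lambda|1-\zeta|\big),\qquad |W(\zeta)|\le\frac h{|1-\zeta|}+C\delta .\tag{11}$$
Moreover, $K_0=h\big(\mu[0,1]+O(e^{-q})\big)$.

The proof is in Appendix A. At $\zeta=e^{-sh}$, the first term of (10) equals $1/s$, the symbol of exact integration. The term $h\Phi V$ is $O(h\Lambda)$, however large $q$ is. The term $h\Phi S$ has no zeros by (9), and it decides stability.

### 3.2 Convergence below the threshold

**Theorem 1.** Let $\rho$ be admissible and let $\delta(h)\to0$. This holds in particular if $\limsup q(h)/\log(1/h)<1$.

(a) The prior is convergent.

(b) Suppose that $y'$ is the restriction to $[0,T]$ of a function $g\in H^p(\mathbb R)$ with compact support contained in $[0,\infty)$, and that $\rho$ decays at order $p\geq1$. Then $E(h)=O(h^p)$.

(c) If $y'$ has such an extension $g$ with $|g^{(k)}|\le C^{k+1}(k!)^2$ for all $k$, then $E(h)=O(h\,\varepsilon(h))$.

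If $\delta(h)=O(h^{1/2})$, all three statements hold with $\max_ne_n$ in place of $E(h)$.

The support condition asks the solution to start smoothly from rest. Section 4.2 shows how to arrange this.

*Proof.* **Stability.** Put $\gamma=1+4L$. By (11) and Lemma 1(ii), on the circle $|\zeta|=e^{-\gamma h}$ we have $L|W|\le\frac12$ and $h|\Phi|\le C\delta$. Define the defects
$$d_n=\eta+\sum_{j=0}^{n-1}w_{n-j}y'(t_j)-y(t_n),\qquad \tilde d_n=h\sum_{j=0}^n\phi_{n-j}y'(t_j).$$
With $x_n=y_n^--y(t_n)$ and $u_n=z_n-y'(t_n)$,
$$x=d+w*u,\qquad hr=\tilde d+h\phi*u,\qquad |u_n|\le L|x_n| .\tag{12}$$

The norm $\|(e^{-\gamma t_n}x_n)\|_h$ is equivalent to $\|x\|_h$. By Parseval's identity, a causal convolution is bounded in this norm by the maximum of its symbol on $|\zeta|=e^{-\gamma h}$. So $w*u$ can be absorbed into the left side of the first equation. Since $|K_0|\le Ch$, we also have $e_n\le C(|x_n|+h|r_n|)$. It follows that
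$$E(h)\le C\big(\|d\|_h+\|\tilde d\|_h\big).\tag{13}$$

**The symbols of the defects.** Let $g$ be as in (b) or (c), let $\hat g$ be its Laplace transform, and put $s=\gamma+i\omega$. Laplace inversion gives
$$d_n=\frac1{2\pi}\int\Big(W(e^{-sh})-\frac1s\Big)\hat g(s)e^{st_n}d\omega,\qquad \tilde d_n=\frac1{2\pi}\int h\Phi(e^{-sh})\,\hat g(s)e^{st_n}d\omega .\tag{14}$$
Let $\Delta(\omega)=|W(e^{-sh})-1/s|+h|\Phi(e^{-sh})|$. Then $\Delta\le C$ everywhere. By (9)–(11),
$$\Delta(\omega)\le Ch\,|\Phi(e^{-sh})|\,(1+\Lambda h|s|)\qquad\text{for }|\omega|\le\Omega/2 .\tag{15}$$

**Part (b).** Lemma 1(ii) and (15) give $\Delta\le C\delta\,(h|s|)^p$ for $|\omega|\le\Omega/2$. Thus $\Delta\le C\min\{1,(h|s|)^p\}$ on the whole line.

Put $s_k=s+2ik\Omega$. Fold the integrals (14) onto $[-\Omega,\Omega]$, and apply Parseval's identity and the Cauchy–Schwarz inequality:
$$\|d\|_h^2+\|\tilde d\|_h^2\le C\int_{-\Omega}^\Omega\Big(\sum_k\frac{\Delta(\omega+2k\Omega)^2}{|s_k|^{2p}}\Big)\Big(\sum_k|s_k|^{2p}|\hat g(s_k)|^2\Big)d\omega .$$
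The first bracket is at most $Ch^{2p}$. The integral of the second is $\int_{\mathbb R}|s|^{2p}|\hat g(s)|^2d\omega<\infty$. Now use (13).

**Part (a).** The defects depend linearly on $y'$, and their norms are at most $C(\|y'\|_h+\|y'\|_{L^1})$. For continuous functions, $\|\cdot\|_h$ tends to the $L^2[0,T]$ norm. Approximate $y'$ in $L^2$ by smooth functions supported in $(0,T)$. Their defects tend to zero by the estimate of part (b) with $p=1$. Hence so do the defects of $y'$.

**Part (c).** Since $q\le\Lambda$ for small $h$, (2) gives $\varepsilon\ge e^{-C\Lambda^2}$ and $v(\omega)=O(\log^2\omega)$ as $\omega\to\infty$. By Lemma 1(i),
$$|\Phi(\xi)|\le C\varepsilon\, e^{|\theta/h|^{1/4}}\le C\varepsilon\,\big|\exp\big(2((1-\xi)/h)^{1/4}\big)\big| .$$
The maximum principle extends the outer inequality to the disc, so $|\Phi(e^{-sh})|\le C\varepsilon e^{2|s|^{1/4}}$.

Repeated integration by parts gives $|\hat g(s)|\le Ce^{-c|s|^{1/2}}$. By (15), the range $|\omega|\le\Omega/2$ contributes $O(h\varepsilon)$ to (14). The remaining range contributes $O(e^{-ch^{-1/2}})=o(h\varepsilon)$. Both bounds are uniform in $n\le N$, and (13) applies.

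**The maximum norm.** Let $\delta=O(h^{1/2})$. By (11), the integral of $|W|^2+|h\Phi|^2$ over one period in $\omega$ is at most $C(1+\delta^2/h)\le C$. By Parseval and Cauchy–Schwarz, both convolutions in (12) are then bounded from $\|\cdot\|_h$ to the maximum norm. It remains to bound the defects in the maximum norm.

For (c), this was done above. For (b), the preceding estimates give $\int\Delta^2|s|^{-2p}d\omega\le Ch^{2p}$, and we apply Cauchy–Schwarz in (14). For (a), we repeat the density argument. ∎

### 3.3 Divergence above the threshold

A complex test equation is understood as a real system of dimension two.

**Theorem 2.** Let $\rho$ be admissible with $\limsup_{h\to0}q(h)/\log(1/h)>1$. Apply the filter to $y'=\lambda y$ with any $\lambda\in\mathbb C\setminus\{0\}$, $\eta\ne0$ and $T>0$. Then there is $c>0$ such that $E(h)\ge e^{c/h}$ along a sequence $h\to0$. If the lower limit also exceeds $1$, this holds for all small $h$.

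*Proof.* **Step 1: $\Phi$ is large at a fixed interior point.** Choose $A\in(1,\frac43]$ such that $q(h')\ge A^3\log(1/h')$ for arbitrarily small $h'$. Under the stronger hypothesis, choose $A$ so that this holds for all small $h'$.

Fix $\vartheta<1$ close to $1$, and consider the step sizes $h=\vartheta h'$. As $x\uparrow1$,
$$\frac2\theta\arctan\Big(\frac{x\sin\theta}{1+x\cos\theta}\Big)\to1\qquad\text{uniformly for }0<\theta\le\vartheta\pi .$$
Fix $x_1\in[\frac12,1)$ for which this ratio is at least $\vartheta$. The integrand in (7) is non-negative. Restricting it to $\omega\le\pi/h'$ gives $U(-x_1)\ge\vartheta^2q(h')$. If $\vartheta$ is close enough to $1$, then
$$U(-x_1)\ge A^2\Lambda .\tag{16}$$

If $J>e^{1/h}$, the first predicted derivative $\dot y_1^-=-\phi_1\lambda\eta$ already proves the claim, by Lemma 1(iii). So assume $J\le e^{1/h}$.

**Step 2: a point at which $h\Phi S$ is large.** If $U(-x_1)\le4\Lambda$, put $x=x_1$. Otherwise choose $x\in(0,x_1)$ with $U(-x)=4\Lambda$. In both cases Lemma 1(iii) gives
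$$xJ\le16\Lambda,\qquad x\ge1/(2+J).$$
It also gives
$$U(-xe^{i\alpha})\ge\big(1-4\alpha(1-x_1)^{-2}\big)U(-x)\qquad(\alpha>0).$$
Fix $\alpha$ so small that the factor in brackets is at least $1/A$, and put $\zeta_*=-xe^{i\alpha}$. By (8) and (9),
$$h|\Phi(\zeta_*)S(\zeta_*)|\ge\frac{c\,h\,e^{U(-x)/A}}{\log(2+J)} .$$
In the first case $J\le32\Lambda$, so by (16) the right side is at least $ch^{1-A}/\log\Lambda$. In the second case it is at least $ch\cdot h^{-3}\cdot h$. In both cases it tends to infinity.

**Step 3: a root of $1-\lambda W$.** Put $B=x_1^{-1/3}>1$, so that $B^2x\le x_1^{1/3}<1$. On the slit disc of radius $B^2x$, Proposition 1 gives $W=-h\Phi S+W_0$ with $|W_0|\le Ch\Lambda$. On the domain
$$D=\{\zeta:\ x/B<|\zeta|<Bx,\ |\arg\zeta|<\pi\}$$
we can therefore factor
$$1-\lambda W=(1-\lambda W_0)(1-\Psi),\qquad \Psi=-\frac{\lambda h\Phi S}{1-\lambda W_0}.$$
The function $\Psi$ is holomorphic and has no zeros. It satisfies $|\Psi(x)|\le Ch$ because $U(x)\le0$, whereas $|\Psi(\zeta_*)|\to\infty$.

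Suppose $\Psi$ also omitted the value $1$ along a sequence of our step sizes tending to zero. By Montel's theorem, the functions $\zeta\mapsto\Psi(x\zeta)$ would form a normal family on the fixed domain $D/x$. A subsequence would then converge locally uniformly, either to a holomorphic function or to $\infty$. Both alternatives contradict the behaviour at the two fixed points $1$ and $-e^{i\alpha}$. Hence, for all sufficiently small $h$ under consideration, there is $\zeta_0$ with
$$|\zeta_0|<Bx,\qquad \lambda W(\zeta_0)=1 .$$

**Step 4: growth within $N$ steps.** Let $M=\max_{n\le N}|y_n^-|\ge|\eta|$. Since $y^-=\eta+\lambda\,w*y^-$, the function
$$H(\zeta)=(1-\lambda W(\zeta))\sum_{n=0}^Ny_n^-\zeta^n-\frac\eta{1-\zeta}$$
vanishes to order $N+1$ at the origin. Also $|H(\zeta_0)|\ge|\eta|/2$.

On the circle $|\zeta|=B^2x$, Lemma 1(iii) and $xJ\le16\Lambda$ give $|\Phi|\le h^{-C}$. By (9), the mean of $|S|$ on this circle is bounded. So the mean of $|H|$ is at most $Ch^{-C}M$. Cauchy's formula for $H(\zeta)/\zeta^{N+1}$ yields
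$$|\eta|/2\le CB^{-N}h^{-C}M .$$
Thus $M\ge e^{c/h}$. Since $E(h)\ge h^{1/2}(M-C)$, the theorem follows. ∎

For the squared-exponential prior, $J\le\pi q=O(h^{-2})$. The growth therefore occurs in the means $y_n^-$ themselves.

Better starting values cannot remove this instability. Take two steady-state runs on $y'=\lambda y$ with any common derivative history, whose initial means differ by a constant. Their difference obeys (3). An error in the initial value is thus amplified by $e^{c/h}$, whatever the history.

## 4 Error estimation and order adaptation

### 4.1 Residuals and the global error

The rate in Theorem 1(c) cannot be improved on any non-trivial problem.

**Proposition 2.** For every admissible prior and every problem (1) with non-constant solution, $E(h)\ge c\,h\,\varepsilon(h)$. If the hypotheses of Theorem 1(c) also hold, then
$$E(h)\asymp h\,\varepsilon(h)\asymp h\|r\|_h .$$

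*Proof.* Write $1/\Phi=\sum_j\psi_j\zeta^j$. By (6) and Lemma 1(i),
$$\sum_j\psi_j^2=\frac{\|\rho\|_{L^1}}{2\pi\bar G}\le\frac{Ch}{\varepsilon^2}.$$
Since $z=\psi*r$, Cauchy–Schwarz gives $\max_n|z_n|\le C\|r\|_h/\varepsilon$. Hence
$$\|y'\|_h\le C\|r\|_h/\varepsilon+LE(h).\tag{17}$$
The left side tends to a positive limit, and $h\|r\|_h\le CE(h)$. This proves the first claim.

If $E(h)\to0$, then (17) gives $h\|r\|_h\ge ch\varepsilon$. Together with Theorem 1(c), this proves the second claim. ∎

The error estimator of [14] is built from the residuals. In the setting of Theorem 1(c), the computable quantity $h\|r\|_h$ therefore has the exact order of $E(h)$.

For priors with $q(h)\to\infty$, the derivative term in $e_n$ is inessential. Proposition 1 and (8) give $K_0\ge ch/\log q$, so
$$h|r_n|\le C\log q\;|y_n-y_n^-| .$$
Dropping the derivative term changes $E(h)$ by at most a factor $C\log q$. For convergent priors this is $O(\log\log(1/h))$.

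### 4.2 Initialization via a change of clock

We use a flat change of variable, as in the quadrature rule of Iri, Moriguti and Takasawa [6]. Put
$$\tau(u)=Te^{1-T/u}\quad(u>0),\qquad \tau(u)=0\quad(u\le0).$$
The function $\tilde y=y\circ\tau$ solves
$$\tilde y'(u)=\tau'(u)\,f(\tau(u),\tilde y(u)),\qquad \tilde y(0)=\eta,\qquad u\in[0,T].\tag{18}$$
This is again a problem of the form (1). It is at rest for $u\le0$, so the zero observations of Section 2.2 are exact data.

If $f\in C^p$, then $g=\tau'\cdot(y'\circ\tau)$ is $C^p$ on $(-\infty,T]$. Extending it beyond $T$ and cutting it off gives the function required in Theorem 1(b).

If $f$ is analytic, then $y$ is analytic near $[0,T]$. The Gevrey class in Theorem 1(c) contains $\tau$ and compactly supported cutoff functions. It is closed under products, differentiation and composition with analytic functions. So Theorem 1(c) applies to (18).

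### 4.3 One prior for all orders

**Theorem 3.** Consider the steady-state filter (3).

(a) Every convergent admissible prior satisfies
$$\rho(\omega)\ge\exp\big(-(1+o(1))\log^2\omega\big)\qquad(\omega\to\infty).$$
On every problem (1) with non-constant solution, its error satisfies
$$E(h)\ge\exp\big(-(\tfrac12+o(1))\log^2(1/h)\big).$$

(b) The cascade
$$\rho_*(\omega)=\prod_{j\ge1}\Big(1+\frac{\omega^2}{j^4e^{2j}}\Big)^{-1}$$
is admissible and convergent. Applied to (18), it gives $E(h)=O(h^p)$ whenever $f\in C^p$, for every integer $p\ge1$. If $f$ is analytic and $y$ is not constant, then
$$E(h)=\exp\big(-(\tfrac12+o(1))\log^2(1/h)\big),$$
and the same formula holds for $\max_ne_n$.

*Proof.* (a) Theorem 2 gives $q(h)\le(1+o(1))\Lambda$. Integrating the second identity in (2) yields
$$\log(1/\varepsilon)\le(\tfrac12+o(1))\Lambda^2 .$$
The bound on $E$ follows from Proposition 2. The bound on $\rho$ follows from $\rho(\Omega)=\varepsilon^2e^{-2q}$.

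(b) This is (4) with $\nu_j=j^2e^j$, so $\rho_*$ is admissible and decays at every order. By (5), $q=\Lambda-2\log\Lambda+O(1)$. Hence $\delta=O(1/\Lambda)$, and (2) gives
$$\log(1/\varepsilon)=\tfrac12\Lambda^2+O(\Lambda\log\Lambda).$$
Theorem 1, Section 4.2 and Proposition 2 give the claims on $E$. Finally, $cE\le\max_ne_n\le h^{-1/2}E$. ∎

The solver in (b) uses neither the value of $p$ nor derivatives of $f$, and it needs no starting values. Its order $p$ is the optimal worst-case order for $C^p$ problems [8]. If this order is wanted in the maximum norm, Theorem 1 provides it for the cascades $\nu_j=\beta^j$ with $\beta>e^2$.

On an analytic problem, the solver in (b) reaches a tolerance $\mathrm{tol}$ with
$$\exp\Big((1+o(1))\sqrt{2\log(1/\mathrm{tol})}\Big)$$
evaluations. This grows more slowly than every power of $1/\mathrm{tol}$. By (a), no convergent admissible prior improves the constant $\sqrt2$.

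## 5 Conclusions

A globally defined prior does not force a fixed order. Under an Ornstein–Uhlenbeck cascade, the order rises as the mesh is refined, and no models of different order have to be joined. The same mechanism limits the smoothness of usable priors. Within the admissible class, the critical spectral decay is $\exp(-\log^2\omega)$, and the best attainable error is $\exp(-(\frac12+o(1))\log^2(1/h))$.

These results concern the steady state, noise-free observations, and knots that are uniform in the variable in which the prior is stationary. They do not cover the transient filter, non-stationary priors, mesh-dependent observation noise or step size control. Convergence also remains undecided when $\limsup q(h)/\log(1/h)=1$ and $\delta(h)\not\to0$. Theorem 3(a) does apply to any convergent prior in that borderline range.

## Appendix A. Derivation of the steady-state gains

**Prediction theory.** The function $G$ is positive and Lipschitz on the circle. Indeed, convexity makes $|\rho'|$ eventually non-increasing and integrable, so the Lipschitz constants of the $\rho_k$ are summable. By Bernstein's theorem, $G$ has absolutely summable Fourier coefficients.

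We use Baxter's theorem ([1]; [15, §5.2]) in the following form. For a positive spectral density with absolutely summable Fourier coefficients, the polynomials $\Phi_m(\zeta)=\sum_j\phi_{m,j}\zeta^j$ converge in the $\ell^1$ norm of their coefficients. Their limit $\Phi$ is zero-free on the closed disc and satisfies (6). In particular, $\operatorname{var}I_m\to2\pi\bar G$.

**The gains.** Folding the spectral integral onto $[-\pi,\pi]$ gives
$$\operatorname{cov}\Big(\int_{-mh}^{lh}X_t\,dt,\ I_m\Big)=h\int_{-\pi}^\pi(\xi^{-l}-\xi^m)\,Q(\theta)\,\overline{\Phi_m(\xi)}\,d\theta,\qquad Q=\sum_k\frac{\rho_k(\theta)}{i(\theta+2\pi k)} .\tag{19}$$
Let
$$b(\zeta)=-\frac1{\log\zeta}-\frac1{1-\zeta}.$$
This function is bounded and holomorphic in the slit disc, and $b(\xi)=1/(i\theta)-1/(1-\xi)$. Decompose
$$Q=\frac{G-a(0)}{1-\xi}+b(\xi)\,G+Q_1,$$
$$Q_1=\sum_{k\ne0}\frac{\rho_k(\theta)}{i(\theta+2\pi k)}-\frac{a(\theta)-a(0)}{i\theta}-a(0)\,b(\xi).$$

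For $\Omega\ge\omega_0$, the function $a$ is even and convex on $[-\pi,\pi]$. Hence $0\le a(\theta)-a(0)\le a(\pi)|\theta|/\pi$, and so $|Q_1|\le C\max a$. Put
$$R=\frac{Q_1\overline{\Phi(\xi)}}{\bar G},\qquad \kappa=\frac{a(0)\Phi(1)}{\bar G}.$$
Lemma 1(i), and Lemma 1(ii) with $p=1$, give
$$|R(\theta)|\le Ce^{-q}(h+|\theta|),\qquad 0\le\kappa\le Che^{-q}.\tag{20}$$

Insert the decomposition into (19). For its first term, use
$$\frac{\xi^{-l}-\xi^m}{1-\xi}=\sum_{j=-l}^{m-1}\xi^j .$$
The integrals $\int\xi^jG\overline{\Phi_m}\,d\theta=\operatorname{cov}(X_{-jh},I_m)$ vanish for $1\le j\le m$. The part containing $a(0)$ equals $-2\pi a(0)\sum_{j<m}\phi_{m,j}$, which tends to $-2\pi a(0)\Phi(1)$.

In the other two terms, the parts containing $\xi^m$ tend to zero. This follows from the uniform convergence of $\Phi_m$ and the Riemann–Lebesgue lemma.

On the circle, $G\overline\Phi=\bar G/\Phi$. Writing $1/\Phi=\sum_j\psi_j\zeta^j$, we conclude that $K_l$ exists and
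$$\frac{K_l}h=\sum_{j=0}^l\psi_j-\kappa+\frac1{2\pi}\int_{-\pi}^\pi\xi^{-l}\Big(\frac b\Phi+R\Big)d\theta .\tag{21}$$

**Proof of Proposition 1.** For a bounded function $F$ on the unit circle, let
$$\Pi F(\zeta)=\frac1{2\pi i}\oint\frac{F(\xi)}{\xi-\zeta}\,d\xi$$
be its Cauchy integral, taken counterclockwise. Equation (21) says that
$$\frac1h\sum_{l\ge0}K_l\zeta^l=\frac{1/\Phi(\zeta)-\kappa}{1-\zeta}+\Pi(b/\Phi)(\zeta)+\Pi R(\zeta).\tag{22}$$

Across the slit, $b(-u+i0)-b(-u-i0)=2\pi i/(\pi^2+\log^2u)$. Cauchy's formula on the slit disc therefore gives
$$\Pi(b/\Phi)(\zeta)=\frac{b(\zeta)}{\Phi(\zeta)}+\int_0^1\frac{u\,d\mu(u)}{u+\zeta}=\frac{b(\zeta)}{\Phi(\zeta)}+\mu[0,1]-S(\zeta).\tag{23}$$
As $\zeta\downarrow0$, we have $b\to-1$ and $S\to0$. Hence
$$K_0/h=\mu[0,1]-\kappa+\Pi R(0).$$
With (20), this proves the claim on $K_0$.

Subtract $K_0/h$ from (22), multiply by $h\Phi$, and use (23). The result is (10), with
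$$V(\zeta)=-\frac{\kappa\zeta}{1-\zeta}+\Pi R(\zeta)-\Pi R(0).$$
For $|\zeta|\le e^{-h}$, we have
$$|1-\zeta|\ge ch,\qquad h+|\theta|\le C\big(|\xi-\zeta|+|1-\zeta|\big),\qquad \int_{-\pi}^\pi\frac{d\theta}{|\xi-\zeta|}\le C\Lambda .$$
Together with (20), these give the bound on $V$ in (11).

It remains to bound $W$, including on the slit. By (23), the function $F=b-\Phi S$ equals $\Phi\cdot(\Pi(b/\Phi)-\mu[0,1])$. It therefore extends to an element of the Hardy space $H^2$ of the whole disc. By (9) and Lemma 1(ii), its boundary values satisfy
$$|F(\xi)|\le Ce^q\log\frac{2\pi}{|1+\xi|}.$$
Taking Poisson integrals gives
$$|F(\zeta)|\le Ce^q\log\frac{2\pi}{|1+\zeta|}\le Ce^q\Lambda\qquad(|\zeta|\le e^{-h}).$$
Since $W=h/(1-\zeta)+hF+h\Phi V$, the second bound in (11) follows. ∎
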